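# No Single Class Separates MinCoSuper from MinCoAll in All Kolmogorov Numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Kinber and Wiehagen [9] compared two ways of learning a minimal program by erasing. A **MinCoAll** learner erases every program except the minimal one. A **MinCoSuper** learner may also leave other correct programs unerased. They separated these criteria in one Kolmogorov numbering, and asked whether their separations can be witnessed by classes that do not depend on the Kolmogorov numbering. We show that for this pair the answer is negative. We construct a Kolmogorov numbering in which every **MinCoSuper** class is a finite union of **MinCoAll** classes, and is itself a **MinCoAll** class in another Kolmogorov numbering, which depends on the class. We deduce that the two criteria coincide when learnability is required in all Kolmogorov numberings, and we characterize the classes so learnable. The pair is exceptional. Each of the other seventeen non-inclusions among the six basic criteria of [9] is witnessed, in every Kolmogorov numbering, by a class that fails the second criterion in all Gödel numberings.

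## 1 Introduction

In co-learning, introduced by Freivalds, Karpinski and Smith [5], a machine reads the values of a recursive function and lists the programs that it rejects. Jain, Kinber and Wiehagen [9] (see also [8]) studied machines that must keep the *minimal* program. Such a machine may be required to erase all other programs (**MinCoAll**), or at least all incorrect ones (**MinCoSuper**). They compared these criteria with finite learning, learning in the limit, and learning by increasing or by decreasing conjectures.

Minimal identification depends on the programming system. In some Gödel numberings only finite classes can be identified [2], whereas in each Kolmogorov numbering some infinite class can be [3]. Freivalds and Jain [4] proved separations that hold in every Kolmogorov numbering, and Jain [7] found one infinite class whose minimal programs are learnable in all of them.

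The separations in [9] come in several strengths. Some are witnessed by one class in all Kolmogorov numberings [9, Theorem 9], and the authors ask whether the others can be witnessed in this way too. Some are witnessed, in every Kolmogorov numbering, by a class that fails the second criterion in all Gödel numberings [9, Theorem 23]. The proofs of [9, Theorems 6 and 7] give, in every Kolmogorov numbering, an infinite witness all of whose infinite subclasses are witnesses. For **MinCoSuper** and **MinCoAll** they obtain *one* Kolmogorov numbering with a **MinCoSuper** class that is not in **MinCoAll** for any Gödel numbering [9, Theorem 24]. They conjecture that the two criteria differ in every Kolmogorov numbering.

In this paper we show that this last separation admits none of the three strong forms. The reason is a single example (Theorem 1). It is a Kolmogorov numbering $\psi$ such that each class in $\mathbf{MinCoSuper}_\psi$ is a finite union of classes in $\mathbf{MinCoAll}_\psi$, and belongs to $\mathbf{MinCoAll}_\eta$ for some Kolmogorov numbering $\eta$. Since $\eta$ depends on the class, the example does not decide the conjecture. It shows that the witnesses must vary with the numbering.

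We then show that no other non-inclusion among the six criteria can be removed by such a change of numbering (Corollary 2). One of the results needed for this, Theorem 2, answers the question at the end of Section 4.4 of [9].

Finally, we use the example to prove that a class is in **MinCoSuper** for all Kolmogorov numberings iff it is in **MinCoAll** for all of them. We characterize these classes in terms of any one Kolmogorov numbering (Theorem 4).

## 2 Preliminaries

### 2.1 Notation

Unexplained recursion theoretic notation is from [10]. $N$ is the set of natural numbers, and $\mathcal R$ is the set of total recursive functions. A *segment* is a finite sequence of numbers, $\Lambda$ is the empty segment, and $f[n]=(f(0),\dots,f(n-1))$. We regard segments as finite functions. Thus $\sigma\subseteq g$ says that $\sigma$ is a prefix of the segment or partial function $g$. The symbol $\subset$ denotes proper inclusion. Two segments are *incomparable* if neither is a prefix of the other. We put
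$$I_k=\{i\mid 2^k\le i+1<2^{k+1}\},$$
so that $\mathrm{card}(I_k)=2^k$.

A *numbering* is a partial recursive function $\psi$ of two arguments, and $\psi_i=\lambda x.\psi(i,x)$. For a partial function $g$, $\mathrm{MinProg}_\psi(g)$ is the least $i$ with $\psi_i=g$. We call $\psi$ a *Gödel numbering* if for each numbering $\theta$ there is a recursive $h$ with $\theta_i=\psi_{h(i)}$ for all $i$. It is a *Kolmogorov numbering* if $h$ can always be chosen linearly bounded. In that case, for each $\theta$ there is an integer $c\geq 1$ with
$$\mathrm{MinProg}_\psi(\theta_i)+1\le c(i+1)\quad\text{for all } i. \tag{1}$$
We fix a Kolmogorov numbering $\varphi$.

### 2.2 Criteria of Inference

A *machine* is a total recursive map from segments to $N\cup\{?\}$. Its outputs other than $?$ are its *conjectures*. The following criteria refine Gold's identification in the limit [6].

**Definition 1** [2, 9] $M$ $\mathbf{MinEx}_\psi$-*identifies* $f$ iff $M(f[n])=\mathrm{MinProg}_\psi(f)$ for all but finitely many $n$. If, in addition, the conjectures of $M$ on $f$ are nondecreasing, nonincreasing, or all equal, then $M$ respectively $\mathbf{MinIncEx}_\psi$-, $\mathbf{MinDecEx}_\psi$-, or $\mathbf{MinFin}_\psi$-*identifies* $f$.

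For any criterion $\mathbf I$, we write $\mathcal C\in\mathbf I_\psi$ if $\mathcal C\subseteq\mathcal R$ and some machine $\mathbf I_\psi$-identifies all members of $\mathcal C$.

## 3 Definitions of Co-learning

For a segment or partial function $g$, let
$$\mathrm{ProgSet}(M,g)=\{M(\sigma)\mid\sigma\subseteq g\}-\{?\}.$$
We say that $M$ *erases* these programs on $g$.

**Definition 2** [9] Suppose $f\in\mathcal R$ has a $\psi$-program, and let $j=\mathrm{MinProg}_\psi(f)$.

(a) $M$ $\mathbf{MinCoAll}_\psi$-*identifies* $f$ iff $\mathrm{ProgSet}(M,f)=N-\{j\}$.

(b) $M$ $\mathbf{MinCoSuper}_\psi$-*identifies* $f$ iff $\{i\mid\psi_i\ne f\}\subseteq\mathrm{ProgSet}(M,f)\subseteq N-\{j\}$.

An erasing machine may delay its outputs. So we can specify one by any algorithm that enumerates the erased programs while reading $f$. For the same reason there is an effective list $M_0,M_1,\dots$ of machines such that every machine erases, on all total functions, the same sets as some $M_e$.

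For every $\psi$ we have [9, Propositions 2 and 3]
$$\begin{gathered}\mathbf{MinFin}_\psi\subseteq\mathbf{MinCoAll}_\psi\subseteq\mathbf{MinCoSuper}_\psi\subseteq\mathbf{MinIncEx}_\psi\subseteq\mathbf{MinEx}_\psi,\\ \mathbf{MinFin}_\psi\subseteq\mathbf{MinDecEx}_\psi\subseteq\mathbf{MinEx}_\psi.\end{gathered}\tag{2}$$

## 4 Results

Our main result is the following.

**Theorem 1** There is a Kolmogorov numbering $\psi$ such that, for every $\mathcal C\in\mathbf{MinCoSuper}_\psi$,

(a) $\mathcal C$ is a union of finitely many classes in $\mathbf{MinCoAll}_\psi$, and

(b) $(\exists\text{ Kolmogorov numbering }\eta)[\mathcal C\in\mathbf{MinCoAll}_\eta]$.

We construct $\psi$ in Section 4.1 and prove (a) and (b) in Section 4.2. We will use the next lemma several times. It is a form of the standard argument that an object has boundedly many shortest descriptions (cf. Chaitin [1]).

**Lemma 1** Let $\psi$ be a Kolmogorov numbering and $\theta$ a numbering. Let $X_0,X_1,\dots$ be uniformly r.e. sets with $\mathrm{card}(X_d\cap I_k)\le 2^{k-2d}$ for all $d,k$. Then
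$$(\exists d)(\forall k)(\forall i\in X_d\cap I_k)[\mathrm{MinProg}_\psi(\theta_i)<\min(I_k)].$$

PROOF. The set $X_d\cap I_k$ is empty if $k<2d$. For $k\ge 2d$ and $r<2^{k-2d}$, let
$$n=2^d\bigl(2(2^{k-2d}+r)+1\bigr).$$
The number $n$ determines $d,k,r$, and $n+1\le 2^{k-d+2}$. Let $\tau_n=\theta_i$ if $i$ is the $(r+1)$-th element enumerated in $X_d\cap I_k$. In all other cases let $\tau_n$ be nowhere defined.

Take $c$ as in (1) for $\tau$, and $d$ with $2^d>4c$. Every $i\in X_d\cap I_k$ then satisfies $\mathrm{MinProg}_\psi(\theta_i)+1\le c\,2^{k-d+2}<2^k$. ∎

### 4.1 The Numbering

Let $B_v=I_{2v+2}$, so that $\mathrm{card}(B_v)=4^{v+1}$. We call the members of $B_v$ *workers of level* $v$. For $f\in\mathcal R$, let $\ell(f)$ be the least $v$ with $\mathrm{MinProg}_\varphi(f)<4^v$.

Intuitively, we want to merge the programs that a learner leaves unerased into one $\eta$-program. This program copies the smallest of them until the learner erases it, then copies the next one, and so on. The difficulty is that a program may stop producing values before it has produced the data that make the learner erase it. Property (P3) below excludes this.

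**Lemma 2** There are a Kolmogorov numbering $\psi$ and a partial recursive function, assigning to some workers of each level $v+1$ a *parent* of level $v$, such that the following hold for all $f\in\mathcal R$.

(P1) If $v<\ell(f)$, then $B_v$ contains no $\psi$-program for $f$. If $v\ge\ell(f)$, it contains exactly one, denoted $w_v(f)$. Moreover, $\mathrm{MinProg}_\psi(f)=w_{\ell(f)}(f)$.

(P2) For $v\ge\ell(f)$, the parent of $w_{v+1}(f)$ is $w_v(f)$.

(P3) Suppose $a\in B_v$ is an ancestor of a worker computing $f$. Then $\psi_a\subseteq f$. Moreover, for each $e\le v$, if $M_e$ erases $a$ on $f$, then $M_e$ erases $a$ on $\psi_a$.

Here the *ancestors* of a worker are its parent, the parent of its parent, and so on.

PROOF. By dovetailing, obtain segments $\alpha_i^s\subseteq\varphi_i$, with $\alpha_i^0=\Lambda$, such that every prefix of $\varphi_i$ occurs as some $\alpha_i^s$. Arrange that at each stage at most one of these segments changes, and that it grows by one value. Let $T_v^s$ be the tree of all prefixes of the $\alpha_i^s$ with $i<4^v$, and let $T_v=\bigcup_sT_v^s$. Then:

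- $T_v^s\subseteq T_{v+1}^s$, and $T_v^s$ has at most $4^v$ leaves.
- At most one node enters $T_v$ at each stage, and it enters as a leaf.
- All prefixes of $f\in\mathcal R$ lie in $T_v$ iff $v\ge\ell(f)$.

Call $\sigma$ a *$v$-signal* if, for some $e\le v$, $M_e(\sigma)$ is a worker of level at most $v$ that $M_e$ has not output on a proper prefix of $\sigma$. This property is decidable. Every function has only finitely many prefixes that are $v$-signals, and every $v$-signal is a $(v+1)$-signal.

Each worker $w$ has a current output $o(w)$. This is initially $\Lambda$ and can only be extended. We let $\psi_w$ be the union of these outputs. A worker is *unused* until it is appointed either as a *free* worker, which has no parent, or as a *child* of a worker of the preceding level. Appointments are permanent.

At stage 0, each $p\in B_{v-1}$ receives an unused worker of level $v$ as its *current child*. (We put $B_{-1}=\emptyset$.) Level $v$ also *reserves* nodes of $T_v$ for some of its workers. Reservations are permanent, and those of different levels are unrelated. For $s>0$, level $v$ performs stage $s$ after the lower levels have done so.

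**Begin stage $s$ of level $v$.**

1. For each $p\in B_{v-1}$ whose current child has an output incomparable with $o(p)$, *dismiss* that child. Appoint an unused worker of level $v$ as the new current child of $p$.

2. If no node enters $T_v$ at stage $s$, end the stage. Otherwise let $\rho$ be that node.

3. Among the $p\in B_{v-1}$ with $o(p)\subseteq\rho$, choose one with the longest output, taking the least in case of a tie. If there is none, go to step 4. Let $w$ be the current child of $p$. Test the following conditions.

   (E1) The outputs of $w$ and of all its present ancestors are prefixes of $\rho$.

   (E2) No $\sigma$ with $o(p)\subset\sigma\subseteq\rho$ is a $(v-1)$-signal or is reserved for a worker other than $w$.

   If both hold, set $o(w)=\rho$, reserve all $\sigma$ with $o(p)\subset\sigma\subseteq\rho$ for $w$, and end the stage. Otherwise go to step 4.

4. If the output of some free worker of level $v$ is a prefix of $\rho$, extend that output to $\rho$. Otherwise appoint an unused worker of level $v$ as a free worker, with output $\rho$.

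**End stage $s$ of level $v$.**

Each level depends only on the lower ones, so the construction is effective. At stage $s$, all outputs of level at most $v$ lie in $T_v^s$.

*Claim 1. Level $v$ never runs out of unused workers.*

Run level $v$ with an unlimited supply of workers. We show that at most $4^{v+1}$ are appointed.

The node $\rho$ in step 4 is a new leaf. Hence that step keeps the outputs of the free workers pairwise incomparable, and there are at most $4^v$ free workers. At most $\mathrm{card}(B_{v-1})\le4^v$ children are appointed at stage 0.

Suppose a child $w$ of $p$ is dismissed. Let $\sigma$ be the shortest prefix of $o(w)$ that is not a prefix of $o(p)$ at that time. Since the two outputs are incomparable, $\sigma$ has a sibling in $T_v$. When $w$ was last extended, the output of $p$ was a prefix of the new output of $w$ and did not contain $\sigma$. So $\sigma$ was reserved for $w$.

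By (E2), no node is reserved for two workers of level $v$. Thus different dismissed workers give different nodes $\sigma$. A finite tree with $L$ leaves has at most $2L-2$ nodes that have a sibling. Hence there are at most $2\cdot4^v$ dismissals, and at most $4\cdot4^v$ appointments in all. This proves Claim 1.

*Claim 2. If $v\ge\ell(f)$, then exactly one worker of level $v$ computes $f$. If $v>\ell(f)$, its parent computes $f$.*

No worker of level less than $\ell(f)$ computes $f$, since its outputs lie in the tree of its level. We use induction on $v\geq\ell(f)$.

For $n\ge1$, let $s_n$ be the stage at which $f[n]$ enters $T_v$. Exactly one worker of level $v$ is extended at that stage, and we say that it *carries* $f[n]$. A worker of level $v$ computes $f$ iff it carries infinitely many $f[n]$. Also, $f[n+1]\notin T_v^{s_n}$. Therefore:

(†) At stage $s_n$, an output of level at most $v$ is a prefix of $f[n]$ iff it is a prefix of $f$.

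For each $p\in B_{v-1}$, either $\psi_p=f$, or $\psi_p$ is a finite prefix of $f$, or $o(p)$ eventually ceases to be a prefix of $f$. By induction, at most one $p$ is of the first kind. By (†), either step 3 finds no $p$ at all late stages $s_n$, or it chooses the same $p$ at all of them. If some $p$ computes $f$, that $p$ is the one chosen. There are only finitely many dismissals, so the current child $w$ of the chosen $p$ is eventually fixed. Consequently no child other than $w$ computes $f$.

*Case 1: the chosen $p$ computes $f$.* Since $w$ is never dismissed, $o(w)$ is always a prefix of $f$. If $p$ has a parent, then $p$ passes test (E1) of its own level at infinitely many stages. So the outputs of the ancestors of $p$ are always prefixes of $f$. By (†), (E1) holds at all late stages $s_n$.

A node reserved for a child is a prefix of an output of that child. There are finitely many children other than $w$, and none computes $f$. Hence only finitely many prefixes of $f$ are ever reserved for them. Also, only finitely many prefixes of $f$ are $(v-1)$-signals. Eventually $o(p)$ contains all these prefixes, and from then on (E2) holds at each $s_n$. Thus $w$ carries almost all $f[n]$, which gives both assertions.

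*Case 2: no worker of level $v-1$ computes $f$.* By induction $v=\ell(f)$, so only the first assertion is needed. Suppose some $p$ is chosen at all late stages $s_n$. Its output is eventually constant. From then on, if (E1) or (E2) fails at some $s_n$, it fails at all later ones. For (E1) this follows from (†), and for (E2) from the permanence of reservations.

So, whether or not a $p$ is chosen, almost all $f[n]$ are carried by one child, or almost all are carried by free workers. In the latter situation one of the finitely many free workers computes $f$. Only one does, since their outputs are pairwise incomparable. This proves Claim 2.

We now complete the definition of $\psi$. For each $v$ and each $i<4^v$, let
$$\psi_{\min(I_{2v+3})+i}=\varphi_i.$$
Let all remaining programs that are not workers be nowhere defined. Taking the least $v$ with $i<4^v$ translates $i$ into a program at most $33(i+1)$. So $\psi$ is a Kolmogorov numbering. Any of these additional programs for $f$ lies in some $I_{2v+3}$ with $v\ge\ell(f)$, and hence exceeds all members of $B_{\ell(f)}$. With Claim 2, this gives (P1) and (P2).

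For (P3), let $\psi_w=f$ and let $a\in B_v$ be an ancestor of $w$. The worker $w$ passes (E1) at infinitely many stages, so $\psi_a\subseteq f$.

Next consider any child $w'$, of level $m+1$, of a worker $p$. Every $m$-signal $\sigma\subseteq\psi_{w'}$ satisfies $\sigma\subseteq\psi_p$. This is trivial for $\sigma=\Lambda$. Otherwise $w'$ is at some stage extended to a node $\rho\supseteq\sigma$. At that stage $o(p)\subseteq\rho$, and (E2) excludes $o(p)\subset\sigma$.

Finally, suppose $e\le v$ and $M_e$ erases $a$ on $f$. The shortest $\sigma\subseteq f$ with $M_e(\sigma)=a$ is an $m$-signal for every $m\ge v$. Applying the preceding paragraph to each step from $w$ down to $a$ gives $\sigma\subseteq\psi_a$. ∎

### 4.2 Co-learning in This Numbering

Throughout this section $\psi$ is the numbering of Lemma 2, and $M=M_e$ is a machine that $\mathbf{MinCoSuper}_\psi$-identifies $\mathcal C$. We first show that unerased workers far above the minimal program can be discarded.

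**Lemma 3** There are $\gamma\ge1$ and an r.e. set $Z$ with the following property. For $f\in\mathcal C$, let $S(f)$ be the set of workers outside $\mathrm{ProgSet}(M,f)\cup Z$, and let $u=\ell(f)$. Then
$$w_u(f)\in S(f)\subseteq\{w_u(f),\dots,w_{u+\gamma-1}(f)\}.$$

PROOF. For a worker $i$, let $z(i,m)=w$ if $B_m-\mathrm{ProgSet}(M,\sigma)=\{w\}$ for some $\sigma\subseteq\psi_i$. These sets shrink as $\sigma$ grows, so $z$ is a well-defined partial recursive function. Let $X_d$ consist of the defined values $z(i,m)$ for which the level of $i$ is less than $m-d$. Then $X_d$ consists of workers, and
$$\mathrm{card}(X_d\cap B_m)\le\sum_{0\le v<m-d}4^{v+1}\le 2^{(2m+2)-2d}.$$
By Lemma 1 with $\theta=\psi$, some $X_d$ contains no minimal program. Put $Z=X_d$ and $\gamma=d+1$.

Let $f\in\mathcal C$ and $j=w_u(f)$. As $j$ is minimal, $j\in S(f)$. On $f$, the machine $M$ erases every worker except possibly the $w_m(f)$ with $m\geq u$. If $m\ge u+\gamma$ and $w_m(f)$ is not erased, then $w_m(f)=z(j,m)\in Z$. ∎

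PROOF OF THEOREM 1. (a) For $r<\gamma$, let $\mathcal C_r=\{f\in\mathcal C\mid\ell(f)\equiv r \pmod\gamma\}$. On input $f$, erase $\mathrm{ProgSet}(M,f)\cup Z$, all programs that are not workers, and all workers whose level is not congruent to $r$. By Lemma 3, this $\mathbf{MinCoAll}_\psi$-identifies $\mathcal C_r$.

(b) A *chain* is a sequence $(a_k,\dots,a_{k+\gamma-1})$ with $a_m\in B_m$, in which each term except the last is the parent of the next. The chain is *certified* if there is a segment $\sigma$ such that

- $\sigma\subseteq\psi_a$ for every member $a$ of the chain, and
- every worker of level less than $k+2\gamma$ outside the chain belongs to $\mathrm{ProgSet}(M,\sigma)\cup Z$.

The set of certified chains is r.e. For $f\in\mathcal C$ and $u=\ell(f)$, call $(w_u(f),\dots,w_{u+\gamma-1}(f))$ the *standard chain* of $f$. It is a chain by (P2). By Lemma 3, it is certified by any sufficiently long prefix of $f$.

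*Claim 3. A certified chain that contains a program for $f\in\mathcal C$ contains all of $S(f)$.*

Suppose the chain begins at level $k$ and is certified by $\sigma$. Then $\sigma\subseteq f$ and $\ell(f)<k+\gamma$. By Lemma 3, the members of $S(f)$ have level less than $k+2\gamma$. They are not in $\mathrm{ProgSet}(M,\sigma)\cup Z$, so they lie in the chain. This proves Claim 3.

We now enumerate pairwise disjoint *accepted* chains. Only finitely many $f\in\mathcal C$ have $\ell(f)<e+\gamma$. Their standard chains are pairwise disjoint, and we accept these first, using a finite table. We then enumerate all certified chains, and accept each one that is disjoint from those accepted before it.

Let $f\in\mathcal C$. The standard chain of $f$ is accepted or meets an accepted chain. So some accepted chain contains a program for $f$. Since $S(f)\neq\emptyset$, Claim 3 and disjointness show that there is exactly one such chain. Denote it by $A(f)$ and its first member by $i(f)$. We have $S(f)\subseteq A(f)$.

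Call a worker $a$ *spent* if $M$ erases $a$ on $\psi_a$. Call a member of a chain *released* if all earlier members of that chain are spent. Both properties are r.e.

**Definition of $\eta$.**

1. Let $\eta_0$ be nowhere defined, and let $\eta_{2i+2}=\psi_i$.

2. To compute $\eta_{2i+1}$, wait until a chain beginning with $i$ is accepted, and put $\tau_0=\Lambda$. Given $\tau_t$, search for a released member $a$ of that chain and a segment $\tau_{t+1}$ with $\tau_t\subset\tau_{t+1}\subseteq\psi_a$. Let $\eta_{2i+1}$ be the union of the segments found.

**End of definition of $\eta$.**

By step 1, $\eta$ is a Kolmogorov numbering.

*Claim 4. For $f\in\mathcal C$, $\mathrm{MinProg}_\eta(f)=2i(f)+1$.*

Write $A(f)=(a_k,\dots,a_{k+\gamma-1})$ and $u=\ell(f)$. Then $a_u=w_u(f)$. If $u<e+\gamma$, then $A(f)$ is the standard chain and $k=u$. Otherwise $k>u-\gamma\ge e$.

Consider $m$ with $k\le m<u$. Then $m\ge e$, and $a_m$ is an ancestor of $a_u$. By (P1), $a_m$ does not compute $f$, so $M$ erases it on $f$. By (P3), $\psi_{a_m}\subseteq f$ and $a_m$ is spent. On the other hand, $a_u$ is not spent. The released members are therefore exactly $a_k,\dots,a_u$. They all compute restrictions of $f$, and $a_u$ computes $f$. Hence $\eta_{2i(f)+1}=f$.

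Conversely, suppose $\eta_{2i+1}=f$. Then one member of the accepted chain beginning with $i$ supplies infinitely many $\tau_t$, and so computes $f$. Thus $i=i(f)$. Every even $\eta$-program for $f$ is at least $2a_u+2$, which exceeds $2i(f)+1$. This proves Claim 4.

It remains to give the learner. On input $f$, it erases all even numbers, and all $2i+1$ such that $i$ is not a worker. For $i\in B_k$, it erases $2i+1$ once each worker of the levels $k,\dots,k+\gamma-1$ has been found to lie

- in $\mathrm{ProgSet}(M,f)\cup Z$, or
- in an accepted chain that does not begin with $i$.

Let $f\in\mathcal C$. For $i=i(f)$, the worker $w_{\ell(f)}(f)$ is among those tested, and it satisfies neither condition. So $2i(f)+1$ is never erased. For $i\ne i(f)$, every worker satisfies one of the conditions, because $S(f)\subseteq A(f)$. So every other number is erased. By Claim 4, $\mathcal C\in\mathbf{MinCoAll}_\eta$. ∎

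**Corollary 1** Each of the following statements is false.

(a) $(\exists\mathcal C)(\forall\text{ Kolmogorov }\psi)[\mathcal C\in\mathbf{MinCoSuper}_\psi-\mathbf{MinCoAll}_\psi]$.

(b) $(\forall\text{ Kolmogorov }\psi)(\exists\mathcal C\in\mathbf{MinCoSuper}_\psi)(\forall\text{ Gödel }\eta)[\mathcal C\notin\mathbf{MinCoAll}_\eta]$.

(c) $(\forall\text{ Kolmogorov }\psi)(\exists\text{ infinite }\mathcal C\in\mathbf{MinCoSuper}_\psi)(\forall\text{ infinite }\mathcal S\subseteq\mathcal C)[\mathcal S\notin\mathbf{MinCoAll}_\psi]$.

Part (a) answers the question about common witnesses raised after [9, Theorem 9] in the negative for [9, Theorem 8]. Part (b) shows that the quantifier on $\psi$ in [9, Theorem 24] cannot be made universal.

### 4.3 The Other Criteria

In this section we show that Theorem 1(b) has no analogue for any other pair of the six criteria, apart from the inclusions (2). The first proof uses Freivalds' device of selecting a program from a bounded list of candidates [3], as do the proofs of [9, Theorems 6 and 7].

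**Theorem 2** $(\forall\text{ Kolmogorov }\psi)(\exists\mathcal C\in\mathbf{MinIncEx}_\psi)(\forall\text{ Gödel }\eta)[\mathcal C\notin\mathbf{MinCoSuper}_\eta]$.

PROOF. Let $ZERO$ be the constant function 0. For $p\in I_k$, let $\tau_p$ be nowhere defined if $\varphi_k(k)$ diverges. If $\varphi_k(k)=n$, let $\tau_p(n)=p+1$ and $\tau_p(x)=0$ for $x\ne n$. Take $c$ as in (1) for $\psi$ and $\tau$. For $p\in I_k$ and $n\in N$, put
$$L(n,p)=\{q<c\,2^{k+1}\mid 0^n(p+1)\subseteq\psi_q\},$$
where $0^n(p+1)$ is the segment of $n$ zeros followed by $p+1$. These sets are uniformly r.e. For fixed $n$ and $k$ they are pairwise disjoint, so one of them has at most $2c$ elements.

List, not necessarily effectively, all pairs $(Q_l,\eta^l)$ such that $\eta^l$ is a Gödel numbering and the machine $Q_l$ $\mathbf{MinCoSuper}_{\eta^l}$-identifies $ZERO$. Choose recursive functions $h_l$ with $\mathrm{MinProg}_{\eta^l}(\tau_p)\le h_l(k)$ for all $k$ and $p\in I_k$. Let $g_m(k)$ be the first $n$ found by dovetailing such that
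$$(\forall l\le m)(\forall q\le h_l(k))\,[\,q\in\mathrm{ProgSet}(Q_l,0^n)\ \text{ or }\ \eta^l_q(n)=0\,].$$
Each $q$ is erased by $Q_l$ on $ZERO$ or is an $\eta^l$-program for $ZERO$. So all large $n$ qualify, and each $g_m$ is recursive.

Choose $k_0<k_1<\cdots$ with $\varphi_{k_m}=g_m$, and put $n_m=g_m(k_m)$. Choose $p_m\in I_{k_m}$ with $\mathrm{card}(L(n_m,p_m))\le2c$. The functions $f_m=\tau_{p_m}$ are total and pairwise different. For $l\le m$, the minimal $\eta^l$-program for $f_m$ is at most $h_l(k_m)$ and has a nonzero value at $n_m$. Hence $Q_l$ erases it on $0^{n_m}\subseteq f_m$.

Let $z=\mathrm{MinProg}_\psi(ZERO)$. There is an $r\le2c$ such that, for infinitely many $m$, $\mathrm{MinProg}_\psi(f_m)$ exceeds $z$ and is the $r$-th element enumerated in $L(n_m,p_m)$. Let $\mathcal C$ consist of these $f_m$ and $ZERO$. By the preceding paragraph, $\mathcal C\notin\mathbf{MinCoSuper}_\eta$ for every Gödel numbering $\eta$.

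To $\mathbf{MinIncEx}_\psi$-identify $\mathcal C$, output $z$ until a prefix $0^n(p+1)$ has been read and the $r$-th element of $L(n,p)$ has appeared. From then on output that element. ∎

The next result extends [9, Theorem 22] from one Kolmogorov numbering to all of them.

**Theorem 3** $(\forall\text{ Kolmogorov }\psi)(\exists\mathcal C\in\mathbf{MinDecEx}_\psi)(\forall\text{ Gödel }\eta)[\mathcal C\notin\mathbf{MinIncEx}_\eta]$.

PROOF. Let $f_x$ be the constant function $x$. We first cover the constant functions by finitely many classes in $\mathbf{MinDecEx}_\psi$.

Put $\theta_q=\lambda y.\psi_q(0)$ and $L(x,k)=\{q\in I_k\mid\psi_q(0)=x\}$. Let $k(x)$ be the least $k$ with $L(x,k)\ne\emptyset$, and define $k'(x)$ by $\mathrm{MinProg}_\psi(f_x)\in I_{k'(x)}$. By (1) for $\theta$, there is a constant $a_0$ with $k(x)\le k'(x)\le k(x)+a_0$ for all $x$.

Let $X_d$ consist of the first element enumerated in each $L(x,k)$ that has at least $4^d$ elements. For fixed $k$ the sets $L(x,k)$ are disjoint, so Lemma 1 applies. It gives a $d$ with $\mathrm{card}(L(x,k'(x)))<4^d$ for all $x$.

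For $a\le a_0$ and $1\le r<4^d$, consider the following machine. On $f_x$, it keeps track of the least $k$ for which it has seen an element of $L(x,k)$. It outputs the $r$-th element enumerated in $L(x,k+a)$ if that element has appeared, and $?$ otherwise. Its conjectures are nonincreasing, and each $f_x$ is identified by one of these machines. Let $\mathcal C_1,\dots,\mathcal C_t$ be the classes of constant functions that they identify.

Suppose that each $\mathcal C_l$ is $\mathbf{MinIncEx}_{\eta^l}$-identified by a machine $Q_l$, for some Gödel numbering $\eta^l$. Call $J\subseteq\{1,\dots,t\}$ *large* if, for every $b$, there are infinitely many $x$ such that every $Q_l$ with $l\in J$ makes a conjecture above $b$ on $f_x$. The empty set is large. Let $J$ be a maximal large set.

By maximality, there are a number $b$ and a finite set $F$ with the following property: if $x\notin F$ and all $Q_l$ with $l\in J$ exceed $b$ on $f_x$, then no other $Q_l$ does. Enlarge $F$, keeping it finite, so that $\mathrm{MinProg}_{\eta^l}(f_x)>b$ for all $l$ and all $x\notin F$.

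Take a recursive $h$ with $\mathrm{MinProg}_{\eta^l}(\varphi_i)\le h(i)$ for all $l,i$. By the recursion theorem there is an $i$ with $\varphi_i=f_x$, where $x$ is the first number found outside $F$ such that all $Q_l$ with $l\in J$ exceed $\max(b,h(i))$ on $f_x$. The search succeeds because $J$ is large.

On this $f_x$, each $Q_l$ with $l\in J$ outputs a conjecture above the minimal program. The other machines output only conjectures below it. So $f_x$ lies in no $\mathcal C_l$, a contradiction. Hence some $\mathcal C_l$ is as required. ∎

**Corollary 2** Let $(\mathbf I,\mathbf J)$ be one of the eighteen ordered pairs of criteria in (2) for which $\mathbf I_\psi\subseteq\mathbf J_\psi$ does not follow from (2). Then
$$(\forall\text{ Kolmogorov }\psi)(\exists\mathcal C\in\mathbf I_\psi)(\forall\text{ Gödel }\eta)[\mathcal C\notin\mathbf J_\eta]$$
holds iff $(\mathbf I,\mathbf J)\ne(\mathbf{MinCoSuper},\mathbf{MinCoAll})$.

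PROOF. The statement fails for the excluded pair by Corollary 1(b). It holds for (**MinCoAll**, **MinDecEx**) by [9, Theorem 23], for (**MinIncEx**, **MinCoSuper**) by Theorem 2, and for (**MinDecEx**, **MinIncEx**) by Theorem 3. It is preserved when $\mathbf I$ moves up or $\mathbf J$ moves down in (2), and this gives all the remaining pairs. ∎

## 5 A Characterization of Co-learning in All Kolmogorov Numberings

Let $\mathrm{Min}_\psi(\mathcal C)=\{\mathrm{MinProg}_\psi(f)\mid f\in\mathcal C\}$. A set $S$ is *decidable on* a set $A$ if some partial recursive function is defined on all of $A$ and agrees there with the characteristic function of $S$.

**Theorem 4** Let $\psi$ be any Kolmogorov numbering and let $\mathcal C\subseteq\mathcal R$. The following are equivalent.

(i) $\mathcal C\in\mathbf{MinCoSuper}_\eta$ for every Kolmogorov numbering $\eta$.

(ii) $\mathcal C\in\mathbf{MinCoAll}_\eta$ for every Kolmogorov numbering $\eta$.

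(iii) $\mathcal C\in\mathbf{MinCoAll}_\psi$, and every $\Sigma_2$ set is decidable on $\mathrm{Min}_\psi(\mathcal C)$.

PROOF. We prove two claims, each for an arbitrary Kolmogorov numbering $\psi$. Write $A=\mathrm{Min}_\psi(\mathcal C)$.

*Claim 5. If (i) holds, then every $\Sigma_2$ set is decidable on $A$.*

Let $S=\{i\mid(\exists x)(\forall y)R(i,x,y)\}$ with $R$ recursive. Put $\eta_{2i+1}=\psi_i$. Let $\eta_{2i}(x)=\psi_i(x)$ if $(\exists y)\neg R(i,x,y)$, and let it be undefined otherwise. Then $\eta$ is a Kolmogorov numbering. For $i\in A-S$, the number $2i$ is the minimal $\eta$-program for $\psi_i$. For $i\in A\cap S$, the function $\eta_{2i}$ is not total.

Let $Q$ $\mathbf{MinCoSuper}_\eta$-identify $\mathcal C$. The r.e. set $W=\{i\mid 2i\in\mathrm{ProgSet}(Q,\psi_i)\}$ then agrees with $S$ on $A$. The complement of $W$ is also $\Sigma_2$. So, by the same argument, some r.e. set $W'$ agrees with that complement on $A$. Enumerating $W$ and $W'$ in parallel decides $S$ on $A$. This proves Claim 5.

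*Claim 6. (iii) implies (ii).*

Let $M$ $\mathbf{MinCoAll}_\psi$-identify $\mathcal C$, and let $\eta$ be a Kolmogorov numbering. Choose $c$ satisfying (1) for both translations between $\psi$ and $\eta$.

For $i\in I_k$, let $\sigma_i$ be the shortest prefix of $\psi_i$, if any, with $I_k-\mathrm{ProgSet}(M,\sigma_i)=\{i\}$. The map $i\mapsto\sigma_i$ is partial recursive and is defined on $A$. For different $i,i'\in I_k$, the segments $\sigma_i,\sigma_{i'}$ are incomparable whenever both exist. Indeed, $\sigma_i\subseteq\sigma_{i'}$ would imply that $i'$ is erased on $\sigma_{i'}$. Hence the uniformly r.e. sets
$$L_i=\{q<c\,2^{k+1}\mid\sigma_i\text{ exists and }\sigma_i\subseteq\eta_q\},\qquad i\in I_k,$$
are pairwise disjoint for each $k$. For $i\in A$, the set $L_i$ contains $\mathrm{MinProg}_\eta(\psi_i)$.

By disjointness, the sets $X_d=\{i\mid\mathrm{card}(L_i)\ge2c\,4^d\}$ satisfy the hypothesis of Lemma 1. Applying the lemma with $\theta=\psi$, we obtain a constant $b$ with $\mathrm{card}(L_i)\le b$ for all $i\in A$.

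For $1\le r\le b$, let $g_r(i)$ be the $r$-th element enumerated in $L_i$. The set
$$S_r=\{i\mid g_r(i)\text{ is defined and }\eta_{g_r(i)}=\psi_i\}$$
is $\Pi_2$, so it is decidable on $A$. Therefore some partial recursive function $h$ satisfies, for all $i\in A$,
$$h(i)=\min\{g_r(i)\mid 1\le r\le b,\ i\in S_r\}=\mathrm{MinProg}_\eta(\psi_i).$$

On input $f$, erase $q$ once it has been found, for every $i<c(q+1)$, that $M$ erases $i$ on $f$ or that $h(i)$ is defined and differs from $q$. Let $f\in\mathcal C$ and $j=\mathrm{MinProg}_\psi(f)$. Since $M$ erases all $i\ne j$, every $q\ne h(j)$ is erased. The number $h(j)$ is not erased, because $j<c(h(j)+1)$ and $M$ never erases $j$. So $\mathcal C\in\mathbf{MinCoAll}_\eta$. This proves Claim 6.

Now assume (i). By Theorem 1(b), $\mathcal C\in\mathbf{MinCoAll}_{\psi'}$ for some Kolmogorov numbering $\psi'$. Claims 5 and 6, applied to $\psi'$, give (ii). Conversely, (ii) implies (i) by (2), and hence implies (iii) by Claim 5. Finally, (iii) implies (ii) by Claim 6. ∎

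There are many infinite classes of this kind. The following consequence is in the spirit of [7].

**Corollary 3** Every infinite class that is in $\mathbf{MinCoAll}_\psi$ for some Kolmogorov numbering $\psi$ has an infinite subclass that is in $\mathbf{MinCoAll}_\eta$ for all Kolmogorov numberings $\eta$.

PROOF. The usual construction of a cohesive set gives an infinite $A\subseteq\mathrm{Min}_\psi(\mathcal C)$ such that, for every $\Sigma_2$ set $S$, one of $A\cap S$ and $A-S$ is finite. The class $\{\psi_i\mid i\in A\}$ satisfies (iii). ∎

Theorem 1 and [9, Theorem 24] show that Kolmogorov numberings $\psi$ differ as to whether every class in $\mathbf{MinCoSuper}_\psi$ belongs to **MinCoAll** in some Gödel numbering. We leave open the problem of characterizing the numberings for which this holds.

## References

[1] G. J. Chaitin. Information-theoretic characterizations of recursive infinite strings. *Theoretical Computer Science*, 2:45–48, 1976.

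[2] R. Freivalds. Minimal Gödel numbers and their identification in the limit. In *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science 32, pages 219–225. Springer-Verlag, 1975.

[3] R. Freivalds. Inductive inference of minimal programs. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 3–20. Morgan Kaufmann, 1990.

[4] R. Freivalds and S. Jain. Kolmogorov numberings and minimal identification. *Theoretical Computer Science*, 188:175–194, 1997.

[5] R. Freivalds, M. Karpinski, and C. H. Smith. Co-learning of total recursive functions. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, pages 190–197. ACM Press, 1994.

[6] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[7] S. Jain. An infinite class of functions identifiable using minimal programs in all Kolmogorov numberings. *International Journal of Foundations of Computer Science*, 6(1):89–94, 1995.

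[8] S. Jain, E. Kinber, S. Lange, R. Wiehagen, and T. Zeugmann. Learning languages and functions by erasing. *Theoretical Computer Science*, 241:143–189, 2000.

[9] S. Jain, E. Kinber, and R. Wiehagen. On learning and co-learning of minimal programs. Technical report, Universität Kaiserslautern, 1996.

[10] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, New York, 1967.
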